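# Asynchronous Distributed Stochastic Optimization with Gradient-dependent Delays: Optimal Communication Requires Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analyses that combine asynchrony with gradient compression usually take the delays to be independent of the gradients. We drop this independence and determine, up to logarithmic factors, the communication complexity of high-dimensional smooth non-convex stochastic optimization with one master and $N$ workers in dimension $d$. To match the gradient count of serial SGD, order $N^2$ messages, $Nd+N^2$ uplink bits and $d$ broadcast bits per descent step are necessary and sufficient. With independent delays, $N$ uncompressed messages are already optimal in bits. With dependent delays, every protocol that sends uncompressed vectors needs order $N^2d$ bits, however it batches them or uses local steps. Compression removes this loss whenever $d\ge N$. Our algorithm replaces error feedback by unbiased sketches of accumulators that run at several time scales. The lower bounds hold for all randomized protocols.

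## 1 INTRODUCTION

We consider the stochastic optimization problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\mathbb E_\xi[F(\mathbf x,\xi)],\tag{1}$$

where $f$ is $L$-smooth and possibly non-convex, the initial gap is at most $\Delta$, and the gradient variance is at most $\sigma^2$. The goal is a point $\hat{\mathbf x}$ with $\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\varepsilon$. Put

$$T=L\Delta/\varepsilon^2,\qquad B=\sigma^2/\varepsilon^2 .$$

Serial SGD takes $O(T)$ descent steps with batch size $O(B)$, and its total of $O(BT)$ gradients is optimal [Arjevani et al., 2023]. A distributed method has *linear speedup* if its $N$ workers together compute $O(BT)$ gradients.

Asynchrony protects such a method from stragglers, and compression protects it from slow links. [Yan et al., 2021] asked whether one algorithm can have both benefits. They proposed Asynchronous Double Squeeze (A-DS), which applies error-compensated compression on the uplink and the downlink. Their analysis treats the noise inside a delay window as uncorrelated, so it implicitly takes the delays to be independent of the samples.

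That independence can fail. Computing time depends on the sample, and the length of an encoded update depends on its content. The failure matters most when communication is saved, because each worker then holds information that the master has not seen. If workers are held up according to that information, what reaches the master is biased.

We determine the worst-case price of this dependence. Our contributions are as follows.

- We propose Asynchronous Multiscale Squeeze (A-MS). It keeps linear speedup under unbounded gradient-dependent delays, using $\tilde O(N^2T)$ messages of $\tilde O(1+d/N)$ bits each and $O(dT)$ broadcast bits.
- We prove that every protocol with linear speedup needs $\tilde\Omega(N^2T)$ messages, even if messages may be arbitrarily long. This is $N$ times the number that suffices for independent delays. We also prove matching bounds on the bits in both directions, and on the trade-off with computation.
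- It follows that compression is necessary for optimal bandwidth. Protocols that send full vectors, including local SGD and buffered aggregation, need $\tilde\Omega(N^2dT)$ uplink bits, whereas the optimum is $\tilde\Theta((Nd+N^2)T)$.

**Notation.** $\|\cdot\|$ is the Euclidean norm. A superscript $^{(i)}$ marks a variable of worker $i$. The letters $c,C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed. We assume $B,T\ge1$. With the noise bound $G$ of Assumption 2, let $\Lambda=\log(3dNTG/\varepsilon)$. A tilde hides powers of $\Lambda$.

## 2 RELATED WORK

**Gradient compression.** Unbiased compressors include quantization [Alistarh et al., 2017] and random projections built from common coins [Yue et al., 2023]. We use the latter. Shadowheart SGD [Tyurin et al., 2024] combines unbiased compression with workers of different speeds, and [Begunov and Tyurin, 2026] compress in both directions. In these works the speeds do not depend on the samples.

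**Residuals and running sums.** Error feedback [Seide et al., 2014, Stich and Karimireddy, 2019, Tang et al., 2019] lets the master follow a worker's running sum of gradients with a lag. We follow that sum without a lag. Representing a running sum at logarithmically many scales is an idea from private continual counting [Dwork et al., 2010], where exponentially decaying buffers are also used [Dvijotham et al., 2024]. The benefit of unbiased residuals across sites appears in distributed counting [Huang et al., 2012].

**Asynchronous distributed training.** Optimal methods are known for independent delays [Tyurin and Richtárik, 2023], and buffered aggregation is common in federated learning [Nguyen et al., 2022]. [Tyurin, 2024] raises the case of computing times correlated with the gradients as an open question. [Alistarh et al., 2018] study an adaptive scheduler in shared memory. [Mishchenko et al., 2022] and [Dahan et al., 2026] allow data-dependent delays when stochastic gradients are bounded, but send a full vector for each gradient. [Jiang et al., 2026] treat variance reduction with such delays. We know of no earlier characterization of the communication needed in this setting.

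**Lower bounds.** An uplink cost of order $Nd$ is known for a single mean estimation problem [Braverman et al., 2016, Barnes et al., 2020]. For problem (1), [Tyurin, 2025] bounds both links for zero-respecting methods with random sparsification. Our two bit bounds are counterparts of these results for arbitrary protocols. The message bound is the part specific to asynchrony. It resembles the quadratic bounds for consensus against a full-information scheduler [Aspnes, 1998, Attiya and Censor, 2008]. Its proof deletes data so that different distributions look alike, as in lower bounds for data missing not at random [Ma et al., 2024].

Table 1 summarizes the comparison.

Table 1: Communication at linear speedup, divided by $T$, with logarithms omitted. **Dep** indicates that delays may depend on the gradients. In this regime $B\gtrsim N^2$.

| Method | Dep | Messages | Uplink bits |
|---|---|---|---|
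| Local accumulation (Remark 4) | × | $N$ | $Nd$ |
| [Mishchenko et al., 2022], [Dahan et al., 2026] | ✓ | $B$ | $Bd$ |
| Any protocol sending full vectors (Theorem 6) | ✓ | $\ge N^2$ | $\ge N^2d$ |
| **A-MS** (Corollary 5) | ✓ | $N^2$ | $Nd+N^2$ |
| **Any protocol** (Theorem 6) | ✓ | $\ge N^2$ | $\ge Nd+N^2$ |

## 3 ASYNCHRONOUS MULTISCALE SQUEEZE

We first fix the execution model, which is the same for the upper and lower bounds. An execution is a sequence of *turns*. In each turn a *scheduler* names a worker, and three things happen.

1. The message that this worker prepared in its previous turn, if any, reaches the master. On receiving it, the master may append bits to a broadcast log.
2. The worker reads the log, chooses any point $\mathbf x$, and obtains $\nabla F(\mathbf x,\xi)$ for a fresh sample $\xi$.
3. The worker may prepare a message, which is a nonempty bit string.

A *protocol* is any set of rules for these choices. A node knows only what it has computed or received, and the master knows the sender of each message. All nodes have common random coins.

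After $W$ turns, and hence $W$ gradients, the master outputs $\hat{\mathbf x}$. We write $P$, $U$ and $D$ for the worst-case number of messages, their total length, and the length of the log.

### 3.1 Local View of A-MS

The parameters are a block length $r$, a number $M\ge2$ of messages per iteration, and a learning rate $\gamma$. Set

$$H=\lceil\log_2M\rceil,\qquad b=\lceil d/N\rceil+H,\qquad \beta_s=2^{-s}\ \ (0\le s\le H),\qquad\beta_{H+1}=0 .$$

Each worker keeps the model and accumulators $\mathbf e_0,\dots,\mathbf e_H$. It acts as follows.

- If the log contains new updates, apply them, zero the accumulators, and discard any unfinished block.
- Compute one stochastic gradient at the current model.
- When a block of $r$ gradients is complete, take its mean $\mathbf g$ and set $\mathbf e_s\leftarrow(1-\beta_s)\mathbf e_s+\mathbf g$ for every $s$.
- Then, for every $s$, draw $b$ independent uniform vectors $\mathbf a\in\{\pm1\}^d$ from the common coins. Send the iteration number and the numbers $\langle\mathbf a,\mathbf e_s\rangle$, rounded to the nearest multiple of $\varepsilon/\sqrt d$.

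The master acts as follows.

- Discard messages from earlier iterations, and wait for $M$ current ones. Any number of them may come from one worker.
- Form a weighted sum of their sketches.
- Broadcast a coarsely rounded direction of this sum.

### 3.2 Global View of A-MS

The weight of a sketch depends on its scale $s$ and on the number $j$ of later messages received from the same worker:

$$w_s(0)=\mathbf 1\{s=0\},\qquad w_s(j)=(\beta_s-\beta_{s+1})(1-\beta_{s+1})^{j-1}\quad(j\ge1).\tag{2}$$

**Algorithm 1** Global view of Asynchronous Multiscale Squeeze (A-MS)

1. **Initialization:** $\mathbf x_1=\mathbf 0$.
2. **For** $k=1,\dots,K$, perform steps 3–5.
3. Worker $i$ computes block means $\mathbf g^{(i)}_1,\mathbf g^{(i)}_2,\dots$ at $\mathbf x_k$. Starting from $\mathbf e^{(i)}_{s,0}=\mathbf 0$, its $l$-th message encodes the vectors $\hat{\mathbf e}^{(i)}_{s,l}$ given by
$$\mathbf e^{(i)}_{s,l}=(1-\beta_s)\mathbf e^{(i)}_{s,l-1}+\mathbf g^{(i)}_l,\qquad \hat{\mathbf e}^{(i)}_{s,l}=\frac1b\sum_{\mathbf a}\operatorname{round}\big(\langle\mathbf a,\mathbf e^{(i)}_{s,l}\rangle\big)\,\mathbf a .\tag{3}$$
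4. Once the master has $t_i$ messages from worker $i$, with $\sum_it_i=M$, it computes
$$\hat{\mathbf g}_k=\frac1M\sum_{i=1}^N\sum_{s=0}^H\sum_{l=1}^{t_i}w_s(t_i-l)\,\hat{\mathbf e}^{(i)}_{s,l}.\tag{4}$$
5. It rounds each coordinate of $\hat{\mathbf g}_k/\|\hat{\mathbf g}_k\|$ to the nearest multiple of $1/\sqrt d$ and broadcasts the result $\mathbf p_k$, with $\mathbf p_k=\mathbf 0$ if $\hat{\mathbf g}_k=\mathbf 0$. The model becomes $\mathbf x_{k+1}=\mathbf x_k-\gamma\mathbf p_k$.
6. **Output** $\hat{\mathbf x}$ uniformly from $\mathbf x_1,\dots,\mathbf x_K$. No further messages are sent.

With exact accumulators, the weights recover the running sum wherever the stream of messages is cut.

**Lemma 1.** *For every worker and every $t\ge0$,*

$$\sum_{l=1}^t\mathbf g_l=\sum_{s=0}^H\sum_{l=1}^tw_s(t-l)\,\mathbf e_{s,l}.\tag{5}$$

*Moreover, $0\le w_s(j)\le\beta_s$ and $\sum_{j=0}^{M-1}w_s(j)\le2$.*

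**Remark 1.** An error-feedback residual contains the recent gradient noise. If this noise has a dominant direction, the scheduler can stop every worker when its residual points that way. By (5), the compression error of A-MS is only sketching noise, apart from rounding. This noise is spread over all directions, so the scheduler has too few choices to align it. Scale $s$ has noise of squared norm proportional to $2^s$ and is averaged over about $2^s$ sketches, so all scales contribute about equally.

## 4 CONVERGENCE ANALYSIS

We state the assumptions, bound the two sources of error, and derive the guarantee. All proofs are in the supplementary materials.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** *$\nabla f$ is $L$-Lipschitz and $f(\mathbf 0)-\inf f\le\Delta$.*

**Assumption 2 (Stochastic gradient).** *For every $\mathbf x$, the noise $\zeta=\nabla F(\mathbf x,\xi)-\nabla f(\mathbf x)$ satisfies $\mathbb E\zeta=\mathbf 0$, $\mathbb E\|\zeta\|^2\le\sigma^2$, and $\|\zeta\|\le G$ almost surely, where $G\ge\sigma$.*

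**Assumption 3 (Scheduler).** *The scheduler may use its own randomness, the problem instance, and all samples and coins used so far. It does not see future samples or coins.*

There is no bound on the delays or on $\nabla f$. Up to $N-1$ workers may stop forever.

### 4.2 Preliminary Lemmas

Suppose $M\ge NH$. Fix an iteration $k$, condition on the history up to the creation of $\mathbf x_k$, and put $\mu=\nabla f(\mathbf x_k)$. We may generate $M$ blocks for each worker in advance and reveal each gradient only when it is computed.

Let $\nu$ be the maximum of the following quantities over all workers, all $l\le M$ and all $s\le H$:

- the norm of the total noise in any initial part of block $l$, divided by $r$;
- the number $\sqrt{\beta_s}\,\|\mathbf e_{s,l}-\mathbb E\mathbf e_{s,l}\|$.

Let $\bar{\mathbf g}=\frac1M\sum_i\sum_{l\le t_i}\mathbf g_l^{(i)}$ be the exact mean of the delivered blocks.

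**Lemma 2.** *Under Assumptions 2 and 3,*

$$\mathbb E\nu\le C\Big(\sigma\sqrt{\frac Hr}+\frac{GH}r\Big),\qquad \mathbb E\|\bar{\mathbf g}-\mu\|\le\sigma\sqrt{\frac2{Mr}}+\frac NM\,\mathbb E\nu .$$

**Lemma 3.** *Under Assumptions 2 and 3,*

$$\mathbb E\|\hat{\mathbf g}_k-\bar{\mathbf g}\|\le C\sqrt{\frac{NH}M}\,(\|\mu\|+\varepsilon)+C\,\frac{N\sqrt H}M\,\mathbb E\nu .$$

Thus compressing by a ratio of about $N$ multiplies the error due to undelivered blocks by only $O(\sqrt H)$.

### 4.3 Convergence Guarantees

**Theorem 4.** *Let Assumptions 1–3 hold, and take $\gamma=\varepsilon/(9L)$ and $K=\lceil72T\rceil$. There is an absolute constant $C$ such that, if*

$$M\ge CNH,\qquad Mr\ge C\Big(B+\frac{NH^{3/2}G}\varepsilon\Big),\qquad M^2r\ge CN^2H^2B,\tag{6}$$

*then A-MS satisfies $\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\varepsilon$, with*

$$W\le2MrK,\qquad P\le2MK,\qquad D\le4dK .$$

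*Each message has $O(bH\log(3dMTG/\varepsilon))$ bits.*

We measure computation by its overhead $\lambda$ over serial SGD, so that the speedup is of order $N/\lambda$.

**Corollary 5.** *Let $1\le\lambda\le N$ and $\lambda B\ge N\Lambda^{3/2}G/\varepsilon$. For suitable $M$ and $r$, A-MS attains $\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\varepsilon$ with*

$$W=O(\lambda BT),\qquad P=O\Big(\frac{N^2T\Lambda^2}\lambda\Big),\qquad U=O\Big(\frac{N(d+N)T\Lambda^5}\lambda\Big),\qquad D=O(dT).$$

**Remark 2.** Taking $\lambda=1$ gives linear speedup, with no logarithmic loss in $W$, for $N\le\sigma^2/(G\varepsilon\Lambda^{3/2})$. For fixed $L,\Delta,\sigma,G$, this allows $N$ up to order $W^{1/4}$, apart from logarithms. The exponent is the one that [Yan et al., 2021] require of the maximum staleness. Here it restricts only the number of workers.

## 5 OPTIMALITY RESULTS

### 5.1 Comparison with All Protocols

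**Theorem 6.** *There are absolute constants $c,C$ with the following property. Let $T\ge C$, $d\ge CT\Lambda$ and $N/B\le\lambda\le cN/\Lambda^2$. Suppose that a protocol with $W\le\lambda BT$ guarantees $\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\varepsilon$ under Assumptions 1–3. Then*

$$P\ge\frac{cN^2T}{\lambda\Lambda^2},\qquad U\ge\frac{cNdT}{\lambda\Lambda},\qquad D\ge\frac{cdT}\Lambda .\tag{7}$$

*The last two bounds hold even if the guarantee is required only for the round-robin schedule.*

Since $U\ge P$, Corollary 5 and Theorem 6 show that, on their common range, the optimal costs are

$$P=\tilde\Theta\Big(\frac{N^2T}\lambda\Big),\qquad U=\tilde\Theta\Big(\frac{N(d+N)T}\lambda\Big),\qquad D=\tilde\Theta(dT).$$

A-MS attains all three at once.

**Remark 3.** The message bound has a simple source. A batch of $r$ gradients changes in distribution by about $\sqrt{r/B}$ when the true gradient moves by $\varepsilon$. By stalling the sender with about this probability, the scheduler makes the delivered batches exactly independent of the descent direction. The protocol learns that direction only after forcing $N$ stalls. This requires $M\sqrt{r/B}\gtrsim N$, which with $Mr=\lambda B$ gives $M\gtrsim N^2/\lambda$.

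**Remark 4.** Suppose that the schedule is fixed in advance and $B\ge N$. Let the workers send finely rounded full block means, with $M=N$ and $r=\lceil CB/N\rceil$. The delivered blocks form an ordinary mini-batch. This gives linear speedup with $O(NT)$ messages and $\tilde O(NdT)$ bits, so by (7) compression can save only logarithmic factors.

Under Assumption 3, a protocol with at least $d$ bits per message has $U\ge dP$. It then exceeds the optimum by a factor $\tilde\Omega(\min\{N,d\})$.

### 5.2 Effect of Error Feedback

Short messages alone do not suffice. Consider one iteration that uses the uplink of A-DS with random sparsification. Each worker starts with a zero residual, adds each block mean to it, and then sends and clears $d/\omega$ uniformly random coordinates. The master averages $M$ messages.

**Proposition 7.** *Let $\omega\ge2$ divide $d$, and let $M\ge2N\omega$. For some instance and scheduler satisfying Assumptions 1–3, this average has bias at least $c(N-1)\sigma\sqrt{\omega/r}\,/M$.*

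For $N\ge2$ and $Mr=\lambda B$, keeping this bias below $\varepsilon$ takes $Md/\omega=\Omega(N^2d/\lambda)$ coordinates per iteration. This estimator therefore has the same cost as sending full vectors, for every compression ratio $\omega$ covered by the proposition.

## 6 CONCLUDING REMARK

When delays may depend on the gradients, linear speedup requires $N$ times more messages than suffice for independent delays. For $d\ge N$ it requires no more bandwidth, up to logarithms, provided the messages are compressed. A-MS achieves this because its compression error has no lag for the scheduler to exploit.

The results concern a worst-case scheduler and bounded noise. The algorithm uses common coins, and the lower bounds need $d\gtrsim T\Lambda$. We have not optimized the logarithms or the arithmetic cost of the sketches, and we report no experiments.

---

# Supplementary Materials

## A THEORETICAL PROOF

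### A.1 Proof of Lemma 1

Define $\mathbf e_{H+1,l}$ by the recursion (3) with $\beta_{H+1}=0$. Then $\mathbf e_{0,t}=\mathbf g_t$ and $\mathbf e_{H+1,t}=\sum_{l\le t}\mathbf g_l$. For $0\le s\le H$, the difference $\mathbf d_t=\mathbf e_{s+1,t}-\mathbf e_{s,t}$ satisfies

$$\mathbf d_t=(1-\beta_{s+1})\mathbf d_{t-1}+(\beta_s-\beta_{s+1})\mathbf e_{s,t-1},\qquad\mathbf d_0=\mathbf 0 .$$

Hence $\mathbf d_t=\sum_{l<t}w_s(t-l)\mathbf e_{s,l}$. Summing over $s$ and adding $\mathbf e_{0,t}$ gives (5).

The bound $0\le w_s\le\beta_s$ is clear from (2). For $s<H$ we have $\beta_s-\beta_{s+1}=\beta_{s+1}$, so $\sum_{j\ge1}w_s(j)=1$. For $s=H$, the sum over $j<M$ is at most $M\beta_H\le1$. Finally, $w_s(0)\le1$. □

### A.2 Proof of Lemma 2

We use the Bernstein form of [Pinelis, 1994, Theorem 3.4]. Let $S_j$ be a Euclidean martingale with $S_0=\mathbf 0$, whose increments have norm at most $a$ and whose conditional second moments sum to at most $v$. Then

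$$\Pr\big(\max_j\|S_j\|\ge y\big)\le2\exp\Big(-\frac{y^2}{2v+2ay/3}\Big).$$

The definition of $\nu$ involves at most $NM(H+2)=e^{O(H)}$ martingales. Each has $a=G/r$ and $v=\sigma^2/r$, because $\beta_s\sum_{j\ge0}(1-\beta_s)^{2j}\le1$. A union bound and integration of the tail give the first claim.

When the iteration ends, each worker has at most one undelivered block, complete or not. So at most $(M+N)r\le2Mr$ gradients were computed at $\mathbf x_k$. Add their noise vectors in the order of computation. By Assumption 3, the sum $S$ is a stopped martingale, and $\mathbb E\|S\|^2\le2Mr\sigma^2$.

The delivered noise is $S$ minus at most $N$ initial parts of blocks. Therefore $Mr\|\bar{\mathbf g}-\mu\|\le\|S\|+Nr\nu$, which gives the second claim. □

### A.3 Proof of Lemma 3

Rounding changes each $\hat{\mathbf e}^{(i)}_{s,l}$ by at most $\varepsilon/2$. By Lemma 1, it changes $\hat{\mathbf g}_k$ by at most $N(H+1)\varepsilon/M\le2\varepsilon\sqrt{NH/M}$. We now ignore it.

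Condition on all the gradients generated in advance. The sign vectors of this iteration are independent of them. For a *fixed* vector $\mathbf t=(t_1,\dots,t_N)$ of nonnegative integers with sum $M$, put

$$Z(\mathbf t)=\sum_{i,s}\sum_{l\le t_i}w_s(t_i-l)\big(\hat{\mathbf e}^{(i)}_{s,l}-\mathbf e^{(i)}_{s,l}\big).$$

By (5), $M\|\hat{\mathbf g}_k-\bar{\mathbf g}\|\le\max_{\mathbf t}\|Z(\mathbf t)\|$ for every scheduler.

The definition of $\nu$ gives $\|\mathbf e^{(i)}_{s,l}\|\le\min\{l,1/\beta_s\}\|\mu\|+\nu/\sqrt{\beta_s}$. For $l\le t_i$ this implies

$$w_s(t_i-l)\|\mathbf e^{(i)}_{s,l}\|\le\|\mu\|+\nu,\qquad \beta_s\|\mathbf e^{(i)}_{s,l}\|^2\le2t_i\|\mu\|^2+2\nu^2 .$$

Using $w_s^2\le\beta_sw_s$ and Lemma 1, we obtain

$$\sum_{i,s}\sum_{l\le t_i}w_s(t_i-l)^2\|\mathbf e^{(i)}_{s,l}\|^2\le V:=4(H+1)(M\|\mu\|^2+N\nu^2).$$

Fix a unit vector $\mathbf u$. The variable $\langle\mathbf a,\mathbf e\rangle\langle\mathbf a,\mathbf u\rangle-\langle\mathbf e,\mathbf u\rangle$ is a centered product of two sub-Gaussian variables, so its sub-exponential norm is at most $C\|\mathbf e\|$.

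Bernstein's inequality [Vershynin, 2018, Theorem 2.8.1] states that a sum of independent centered variables with sub-exponential norms $\kappa_j$ exceeds $C(\sqrt{y\sum_j\kappa_j^2}+y\max_j\kappa_j)$ in absolute value with probability at most $2e^{-y}$. Thus

$$\Pr\Big(|\langle\mathbf u,Z(\mathbf t)\rangle|>C\sqrt{Vy/b}+C(\|\mu\|+\nu)y/b\Big)\le2e^{-y}.$$

Take a union bound over the at most $(M+1)^N$ vectors $\mathbf t$ and over a $\frac12$-net of the sphere with at most $5^d$ points. The logarithm of the number of pairs is at most $2NH+2d\le2Nb$. Integrating the tail, the conditional expectation of $\max_{\mathbf t}\|Z(\mathbf t)\|$ is at most

$$C\sqrt{VN}+CN(\|\mu\|+\nu)\le C\sqrt{NHM}\,\|\mu\|+CN\sqrt H\,\nu .$$

Divide by $M$ and average over the gradients. □

### A.4 Proof of Theorem 4

If the constant in (6) is large enough, Lemmas 2 and 3 give $\mathbb E\|\hat{\mathbf g}_k-\mu\|\le(\|\mu\|+\varepsilon)/16$, conditionally on the past.

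The downlink rounding moves a unit vector by at most $\frac12$. Hence $\|\mathbf p_k\|\le\frac32$ and $\langle\mathbf p_k,\hat{\mathbf g}_k\rangle\ge\frac12\|\hat{\mathbf g}_k\|$. It follows that

$$\langle\mathbf p_k,\mu\rangle\ge\tfrac12\|\mu\|-2\|\hat{\mathbf g}_k-\mu\|.$$

By smoothness and $\frac98L\gamma=\varepsilon/8$,

$$\mathbb Ef(\mathbf x_{k+1})\le\mathbb Ef(\mathbf x_k)-\gamma\Big(\frac38\mathbb E\|\nabla f(\mathbf x_k)\|-\frac\varepsilon4\Big).$$

Summing over $k$ gives $\frac38\mathbb E\|\nabla f(\hat{\mathbf x})\|\le\frac\varepsilon4+\frac\Delta{\gamma K}\le\frac38\varepsilon$.

Each iteration starts at most $M+N-1$ blocks. So all iterations finish within $2MrK$ turns, and $P\le2MK$.

The integer vector $\sqrt d\,\mathbf p_k$ has $\ell_1$ norm at most $3d/2$. Writing its entries in unary, each with a sign and a separator, takes at most $4d$ bits.

Finally, $\|\nabla f(\mathbf x_k)\|\le\sqrt{2L\Delta}+\frac32L\gamma K\le C\varepsilon T$. Every projection therefore has magnitude at most $\sqrt d\,M(C\varepsilon T+G)$, and it takes $O(\log(3dMTG/\varepsilon))$ bits after rounding. A message holds $b(H+1)$ projections and the iteration number. □

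### A.5 Proof of Corollary 5

Take $M=\lceil C_1N^2\Lambda^2/\lambda\rceil$ and $r=\lceil C_1\lambda B/M\rceil$, with $C_1\ge3$. Then $H\le C\Lambda\log C_1$, and

$$M\ge C_1N\Lambda^2,\qquad Mr\ge C_1\lambda B,\qquad M^2r\ge C_1^2N^2\Lambda^2B .$$

So (6) holds for a large absolute $C_1$. Since $G/\varepsilon\ge\sqrt B$, the hypothesis gives $N^2\Lambda^2\le\lambda^2B$. Hence $M=O(\lambda B)$ and $Mr=O(\lambda B)$. Each message has $O((d/N+\Lambda)\Lambda^2)$ bits, and Theorem 4 gives the result. □

### A.6 Proof of Theorem 6

We construct a function that forces the protocol to solve $\Omega(T)$ mean estimation problems in sequence, and then bound the cost of each. The construction adapts the chain of [Carmon et al., 2020] and the smooth progress indicator of [Arjevani et al., 2023]. Symbols introduced here are local to this proof.

**Step 1: the hard function.** For $a<a'$, fix a smooth function $\psi_{a,a'}$ that is $0$ on $(-\infty,a]$, is $1$ on $[a',\infty)$, and has positive derivative on $(a,a')$. Write $\psi=\psi_{0.1,0.5}$, and put

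$$\rho(\mathbf z)=\big(1-\psi_{4,9}(\|\mathbf z\|^2)\big)\mathbf z,\qquad R(\mathbf z)=(\|\mathbf z\|-1)_+^2 .$$

Then $\|\rho\|\le3$, and $\rho(\mathbf z)=\mathbf z$ for $\|\mathbf z\|\le2$. The first two derivatives of $\rho$ are bounded in operator norm, independently of the dimension.

For even $p$, a *random key* in $\mathbb R^p$ is the unit vector

$$\mathbf v=\sqrt{2/p}\,(\cos\phi_1,\sin\phi_1,\dots,\cos\phi_{p/2},\sin\phi_{p/2}),$$

with independent uniform angles. Hoeffding's inequality gives, for every fixed $\mathbf z$,

$$\Pr\big(\langle\mathbf v,\rho(\mathbf z)\rangle>0.1\big)\le e^{-c_0p},\qquad c_0=1/3600.\tag{8}$$

Take independent keys $\mathbf u_1,\dots,\mathbf u_J\in\mathbb R^q$ and $\mathbf v_1,\dots,\mathbf v_J\in\mathbb R^p$, where $p\ge q$. For $\mathbf x=(\mathbf y,\mathbf z_1,\dots,\mathbf z_J)\in\mathbb R^{p+Jq}$, let

$$t_0=1,\qquad t_j=\langle\mathbf u_j,\rho(\mathbf z_j)\rangle,\qquad w_j=\langle\mathbf v_j,\rho(\mathbf y)\rangle .$$

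We say that $\mathbf x$ *hits* $\mathbf u_j$ if $t_j>0.1$, and that it hits $\mathbf v_j$ if $w_j>0.1$. For $1\le j\le J$, define

$$a_j=\psi_{0.3,0.4}(t_{j-1})\Big[1-\psi_{0,1}\Big(\sum_{i\ge j}\psi_{0.2,0.3}(t_i)\Big)\Big],\qquad b_j=w_j+\psi(w_j)(t_j+3).$$

The hard function is

$$h(\mathbf x)=-A\sum_{j=1}^J\psi(t_j)-\sum_{j=1}^Ja_jb_j+A'\Big[R(\mathbf y)+\sum_{j=1}^JR(\mathbf z_j)\Big].$$

Let $0<\eta\le\frac12$. A sample is $\xi=(\xi_1,\dots,\xi_J)$, where $\xi_j\in\{\pm1\}^p$ has mean $\eta\sqrt{p/2}\,\mathbf v_j$ and all coordinates are independent given the keys. Each coordinate has mean at most $\eta$ in absolute value. The sample loss $\tilde h(\mathbf x,\xi)$ is $h$ with the first term $w_j$ of each $b_j$ replaced by $\langle\xi_j,\rho(\mathbf y)\rangle/(\eta\sqrt{p/2})$.

**Lemma 8.** *There are absolute constants $A,A',L_0,\Delta_0,\sigma_0\ge1$ such that the following hold for all keys.*

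(a) *$\nabla h$ is $L_0$-Lipschitz and $h(\mathbf 0)-\inf h\le\Delta_0J$.*

(b) *$\mathbb E_\xi\nabla\tilde h=\nabla h$ and $\|\nabla\tilde h-\nabla h\|\le\sigma_0/\eta$.*

(c) *$\|\nabla h(\mathbf x)\|\ge\frac12$ unless $\mathbf x$ hits $\mathbf u_J$.*

(d) *If $\mathbf x$ hits no key of index at least $j$, then $\nabla\tilde h=\Gamma_j$. Here $\Gamma_j$ is a function of $\mathbf x$, the keys of index below $j$, and the $\xi_i$ with $i\le j$. If $j\ge2$ and $\mathbf x$ does not hit $\mathbf u_{j-1}$, then $\Gamma_j$ does not depend on $\xi_j$.*

*Proof.* The function $a_j$ vanishes with all its derivatives if $t_{j-1}\le0.3$, or if $t_i\ge0.3$ for some $i\ge j$. So at each point at most one index $j$ contributes to $\sum_ja_jb_j$ and its derivatives.

Let $s=\sum_{i\ge j}\psi_{0.2,0.3}(t_i)$. Every nonnegative smooth function $\varphi$ on $\mathbb R$ satisfies $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$. Hence $\|\nabla s\|^2\le Cs\le C$ on $\{s\le1\}$. The Hessian of $s$ is block diagonal with bounded blocks. Therefore $a_j$ and $\sum_ja_jb_j$ have values, gradients and Hessians bounded by absolute constants.

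The other terms of $h$ are separable over the blocks, and $\nabla R$ is 2-Lipschitz. This proves (a). Part (b) follows because only one index contributes and $\|\xi_j\|/(\eta\sqrt{p/2})=\sqrt2/\eta$.

For (c), regard the first two sums of $h$ as a function $h_0$ of the $t_j$ and $w_j$. Choose $A$ so large that $\partial h_0/\partial t_j\le-1$ whenever $t_j\in[0.2,0.4]$. The gradient of $h_0$ in any one block is bounded. We can thus choose $A'$ so large that $\|\nabla h\|\ge1$ whenever some block has norm at least 2. Assume from now on that all blocks have norm below 2, so that $\rho$ acts as the identity.

If $\|\mathbf e\|=1$, $\langle\mathbf e,\mathbf z\rangle\le\frac12$ and $\alpha\ge1$, then

$$\|-\alpha\mathbf e+A'\nabla R(\mathbf z)\|\ge\sqrt3/2 .\tag{9}$$

Indeed, $\nabla R(\mathbf z)$ is zero for $\|\mathbf z\|\le1$, and otherwise it makes an angle of at least $60^\circ$ with $\mathbf e$.

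Let $j-1$ be the largest index with $t_{j-1}>0.2$. Since $\mathbf x$ does not hit $\mathbf u_J$, we have $j\le J$. If $t_{j-1}\le0.4$, apply (9) to the block $\mathbf z_{j-1}$. Otherwise $a_j=1$ and $\nabla a_j=\mathbf 0$, and there are two cases.

- If $w_j\le\frac12$, then $\partial h_0/\partial w_j\le-1$, and (9) applies to $\mathbf y$.
- If $w_j>\frac12$, then $\partial h_0/\partial t_j\le-1$ and $t_j\le0.2$, so (9) applies to $\mathbf z_j$.

For (d), replace by zero every factor $\psi_{\cdot,\cdot}(t_i)$ and $\psi(w_i)$ with $i\ge j$ in $\tilde h$, and let $\Gamma_j$ be the gradient of the result. The replaced factors vanish with their derivatives at the points in question. The vector $\xi_j$ appears only with the factor $\psi_{0.3,0.4}(t_{j-1})$. □

**Step 2: parameters.** Set

$$J=\Big\lfloor\frac T{16L_0\Delta_0}\Big\rfloor,\qquad\eta=\frac{4\sigma_0}{\sqrt B},\qquad F(\mathbf x,\xi)=\frac{16\varepsilon^2L_0}L\,\tilde h\Big(\frac{L\mathbf x}{4\varepsilon L_0},\xi\Big).$$

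The hypotheses give $B\ge\Lambda^2/c$, so $\eta\le\frac12$. By Lemma 8, Assumptions 1 and 2 hold, and the noise is bounded by $\sigma$. Also $\|\nabla f\|\ge2\varepsilon$ unless the rescaled point hits $\mathbf u_J$. We work in the rescaled coordinates.

Take $q=2\lceil C_3\Lambda\rceil$. Take $p=q$ for the message bound and $p=2\lfloor d/4\rfloor$ for the two bit bounds. Since $d\ge CT\Lambda$, we have $q\le p$ and $p+Jq\le d$. Any remaining coordinates are unused.

Put $n=4\lambda BT/J$ and $m=\lceil n/N\rceil$. For an absolute constant $C_2$ and small enough $c$,

$$N\le n\le NB\le e^{2\Lambda},\qquad JW\le e^{2\Lambda},\qquad\eta^2n\le C_2\lambda,\qquad\eta^2m\le\frac{2C_2\lambda}N\le\frac{c_0}8 .\tag{10}$$

Each resource has a budget $Q$:

$$Q=\frac{c_1N^2}{\lambda\Lambda^2}\ \text{(messages)},\qquad Q=\frac{c_1Nd}{\lambda\Lambda}\ \text{(uplink bits)},\qquad Q=\frac{c_1d}\Lambda\ \text{(downlink bits)}.$$

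We choose $C_3$ large, then $c_1$ small, and then the constants $c\le c_1$ and $C$ of the theorem. Fix one resource, and suppose that the protocol always uses at most $JQ/4$ of it. It suffices to derive a contradiction.

**Step 3: reduction to one stage.** Divide the execution into stages $1,\dots,J$. Stage $j$ ends with its first turn whose query hits $\mathbf v_j$. Call a stage *cheap* if it ends after at most $n$ turns and uses at most $Q$ of the resource. A query in stage $j$ is *premature* if it hits one of $\mathbf u_j,\dots,\mathbf u_J,\mathbf v_{j+1},\dots,\mathbf v_J$.

Define a *simulated* execution as follows. Queries in stage $j$ are answered by $\Gamma_j$, except that the query ending the stage is answered by $\Gamma_{j+1}$ with $\xi_{j+1}$ set to zero. We extend the protocol arbitrarily to inputs on which it is undefined. By Lemma 8(d), the simulated and real executions agree until the first premature query.

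The schedulers below use only $\mathbf v_j$ and the samples $\xi_j$ during stage $j$, besides the actions of the protocol. So until the last query of stage $j$ is answered, the simulation does not use the keys that define prematurity. By (8), a premature query occurs with probability at most $2JWe^{-c_0q}$. Likewise, with probability at most $e^{-c_0q}$, stage $J$ does not end and yet the output hits $\mathbf u_J$. These probabilities sum to at most $\frac18$.

Steps 4–6 show that, in the simulation,

$$\Pr(\text{stage }j\text{ is cheap})\le\tfrac18\quad\text{for every }j.\tag{11}$$

Suppose that all stages end and no query is premature. At most $J/4$ stages exceed $n$ turns, and at most $J/4$ exceed the budget. So at least $J/2$ are cheap. By (11) and Markov's inequality, this has probability at most $\frac14$.

The real output therefore hits $\mathbf u_J$ with probability at most $\frac38$, and $\mathbb E\|\nabla f(\hat{\mathbf x})\|\ge\frac54\varepsilon$. The same inequality holds for some fixed keys, which is the desired contradiction.

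To prove (11), condition on the simulated history before stage $j$, the protocol's coins, and the keys of index below $j$. Condition also on all future sample components $\xi_i$ with $i<j$, listed by worker. The protocol is now deterministic, and $\mathbf v=\mathbf v_j$ is still a random key. Each turn supplies one independent vector in $\{\pm1\}^p$ with mean $\theta=\eta\sqrt{p/2}\,\mathbf v$.

We analyze the process that answers by $\Gamma_j$ forever. It agrees with the stage up to and including the first query that hits $\mathbf v$.

Write $\Pr_\theta$ for the law of these samples and $\Pr_0$ for the law of fair signs. The likelihood ratio of a sequence $X$ of samples is

$$\mathcal L_\theta(X)=\prod_l\prod_{a=1}^p(1+\theta_aX_{l,a}).$$

For $m$ samples, (10) gives

$$\mathbb E_\theta\mathcal L_\theta=\mathbb E_0\mathcal L_\theta^2\le e^{mp\eta^2}\le e^{c_0p/8}.\tag{12}$$

Consider any fixed rule that reads at most $m$ samples and names at most $m$ points. By the Cauchy–Schwarz inequality, (8) and (12),

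$$\Pr(\text{one of the points hits }\mathbf v)\le\big(e^{c_0p/8}\cdot me^{-c_0p}\big)^{1/2}\le\sqrt m\,e^{-c_0p/4}.\tag{13}$$

**Step 4: messages.** Let $\bar Q=\min\{n,Q\}$, so that $\bar Q\ge N$. Let $r=\lceil n/\bar Q\rceil$, so that $r\le m$ and $r\le2n/\bar Q$.

At the start of the stage no worker is stalled. The scheduler visits the workers that are not stalled in cyclic order. It gives each a *run* of consecutive turns, which ends when the worker prepares a message or has had $r$ turns. For a run with samples $X=(X_1,\dots,X_{|X|})$, put

$$\ell(X)=\exp\Big(-\eta\Big\|\sum_lX_l\Big\|_1-|X|\,p\eta^2\Big).$$

Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we have $\ell(X)\le\mathcal L_\theta(X)$ for every key.

After the run, the scheduler keeps the worker with probability $\ell(X)/\mathcal L_\theta(X)$. Otherwise it stalls the worker, so any message just prepared stays undelivered. If all $N$ workers become stalled, the scheduler releases them and uses round robin for the rest of the stage. We consider only the runs before that happens.

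Form a *record* with one entry per run. The entry is $X$ if the worker is kept, and a blank if it is stalled. The record determines the states of the master and of all workers that are not stalled. Indeed, the only delivery during a run occurs in its first turn, and that message comes from a kept run or from before the stage.

Given the record, the stopping rule of the next run is therefore fixed. For each possible outcome $X$ of that run, the next entry equals $X$ with probability

$$\Pr\nolimits_0(X)\,\mathcal L_\theta(X)\cdot\frac{\ell(X)}{\mathcal L_\theta(X)}=\Pr\nolimits_0(X)\,\ell(X).$$

This does not depend on $\mathbf v$, and hence neither does the probability of a blank. By induction, **the record is independent of $\mathbf v$**. So (13) bounds the probability of a hit in each run, whether that run is later kept or not.

By optional stopping, each coordinate of $\sum_lX_l$ has second moment at most $r$ under $\Pr_0$. The probability of a stall in a run is thus

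$$1-\mathbb E_0\ell(X)\le\eta p\sqrt r+rp\eta^2\le2\eta p\sqrt r .$$

Before the final run of a cheap stage, at most $\bar Q$ runs end with a message, and at most $n/r\le\bar Q$ reach length $r$. So in a cheap stage, the first $\lfloor3\bar Q\rfloor$ runs contain either a hit or $N$ stalls. By Markov's inequality and (13),

$$\Pr(\text{cheap})\le\frac{6\bar Q\eta p\sqrt r}N+3\bar Q\sqrt m\,e^{-c_0p/4}.$$

By (10), the first term is at most

$$\frac{6p\sqrt{2\eta^2nQ}}N\le\frac{6q}\Lambda\sqrt{2C_2c_1}\le\frac1{16}.$$

The second term is at most $\frac1{16}$ by the choice of $C_3$. This proves (11) for messages.

**Step 5: uplink bits.** Use round robin. Let $X^{(i)}$ be the first $m$ samples of worker $i$ in the stage. These samples determine the first $\lfloor n\rfloor$ turns.

Let the transcript $\Pi$ list the uplink bits prepared in those turns, each tagged with its turn. Cut the list off after $\lfloor Q\rfloor+1$ bits. It takes at most $(2n+1)^{Q+1}\le e^{CQ\Lambda}$ values, since $Q\ge1$.

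A value $\tau$ of $\Pi$ determines the log up to the cut. Let $A_i(\tau)$ be the set of values of $X^{(i)}$ for which worker $i$, given this log, behaves as $\tau$ prescribes. Induction over turns shows that

$$\{\Pi=\tau\}=A_1(\tau)\times\dots\times A_N(\tau).$$

The queries of worker $i$ through the turn of the cut are functions of $(\Pi,X^{(i)})$; if there is no cut, this holds through turn $\lfloor n\rfloor$. In a cheap stage, one of these queries hits $\mathbf v$.

We first bound the Fisher information, following [Barnes et al., 2020]. The score $S_i=\nabla_\theta\log\Pr_\theta(X^{(i)})$ has coordinates $\sum_l(X^{(i)}_{l,a}-\theta_a)/(1-\theta_a^2)$. Hoeffding's lemma gives $\mathbb E_\theta e^{\langle\mathbf z,S_i\rangle}\le e^{m\|\mathbf z\|^2}$. For any event $E$, Jensen's inequality and optimization over $\mathbf z$ then give

$$\|\mathbb E_\theta[S_i\mid E]\|^2\le4m\log\big(1/\Pr\nolimits_\theta(E)\big).$$

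We have $\nabla_\theta\log\Pr_\theta(\tau)=\sum_i\mathbb E_\theta[S_i\mid A_i(\tau)]$. The scores are centered and independent, and they remain independent given $\Pi$. So for $i\ne i'$,

$$\mathbb E_\theta\big\langle\mathbb E_\theta[S_i\mid\Pi],\mathbb E_\theta[S_{i'}\mid\Pi]\big\rangle=\mathbb E_\theta\langle S_i,S_{i'}\rangle=0 .$$

Consequently,

$$\mathbb E_\theta\|\nabla_\theta\log\Pr\nolimits_\theta(\Pi)\|^2\le4m\,\mathbb E_\theta\log\frac1{\Pr_\theta(\Pi)}\le CmQ\Lambda .\tag{14}$$

Next we pass to mutual information, as in [Aras et al., 2019]. Write the angles of the key as $\phi_a=2\pi\Phi(g_a)$, where $g$ is a standard Gaussian vector and $\Phi$ is the normal distribution function. The map $g\mapsto\theta$ is $3\eta$-Lipschitz. The Gaussian logarithmic Sobolev inequality [Gross, 1975] states that, for smooth $\varphi>0$,

$$\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\,\log\mathbb E\varphi\le\tfrac12\mathbb E\big[\|\nabla\varphi\|^2/\varphi\big].$$

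Apply it to $\varphi(g)=\Pr_{\theta(g)}(\tau)$ and sum over the attainable $\tau$. Let $\overline{\Pr}$ be the marginal law of $\Pi$, and let $\iota=\log(\Pr_\theta(\Pi)/\overline{\Pr}(\Pi))$. By (14) and (10),

$$\mathbb E\iota\le C\eta^2mQ\Lambda\le Cc_1d .$$

Since $\Pr(\iota<-y)\le e^{-y}$ for $y\ge0$, we have $\mathbb E\iota_+\le\mathbb E\iota+1$. Put $y_0=c_0p/4\ge c_0d/16$. For small $c_1$ and large $d$, Markov's inequality gives $\Pr(\iota>y_0)\le\frac1{16}$.

It remains to account for each worker's own samples. Compare the law of $(\mathbf v,\Pi,X^{(i)})$ with a reference law. Under the reference law, $\Pi\sim\overline{\Pr}$, then $X^{(i)}\sim\Pr_0(\cdot\mid A_i(\Pi))$, and $\mathbf v$ is an independent key. By (8), worker $i$ hits $\mathbf v$ with reference probability at most $me^{-4y_0}$. The density of the true law relative to the reference law is

$$e^\iota\cdot\mathcal L_\theta(X^{(i)})\cdot\frac{\Pr_0(A_i(\Pi))}{\Pr_\theta(A_i(\Pi))}.$$

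Under the true law, the second factor has mean at most $e^{y_0/2}$, by (12). For each $\theta$, the third factor has mean

$$\sum_\tau\Pr\nolimits_0(A_i(\tau))\prod_{i'\ne i}\Pr\nolimits_\theta(A_{i'}(\tau))=1 .$$

Split according to whether each factor exceeds $e^{y_0}$, and sum over the workers. This gives

$$\Pr(\text{cheap})\le\tfrac1{16}+N\big(e^{-y_0/2}+e^{-y_0}+e^{3y_0}me^{-4y_0}\big)\le\tfrac18,$$

because $d\ge C\Lambda$.

**Step 6: downlink bits.** Use round robin again. The bits appended to the log in a cheap stage, tagged with their turns, form one of at most $(2n+1)^Q\le e^{Cc_1d}$ lists. For each fixed list, the queries of worker $i$ are a function of $X^{(i)}$. By (13) and a union bound,

$$\Pr(\text{cheap})\le Ne^{Cc_1d}\sqrt m\,e^{-c_0p/4}\le\tfrac18 .$$

Thus (11) holds for each resource, and the protocol's worst-case use of it exceeds $JQ/4$. Since $J\ge cT$, this proves (7). □

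### A.7 Proof of Proposition 7

Let $f=0$ and $\nabla F=\pm\sigma\mathbf u$, with a fair sign and a fixed unit vector $\mathbf u$. Put $\alpha=1-1/\omega$, so that $\frac14\le\alpha^\omega\le e^{-1}$.

Given the gradients, the sum of a worker's first $t$ messages has expected component along $\mathbf u$ equal to

$$\sum_{l\le t}\langle\mathbf u,\mathbf g_l\rangle-R_t,\qquad\text{where}\quad R_t=\sum_{l\le t}\alpha^{t-l+1}\langle\mathbf u,\mathbf g_l\rangle .$$

The scheduler lets each of the first $N-1$ workers deliver $\omega$ messages, and $\omega$ more if that worker has $R_\omega<0$. The last worker delivers the remaining messages. Their number is independent of its own samples, so its contribution has mean zero.

For each of the other workers, the first sum above has mean zero by optional stopping. Since $R_\omega$ is symmetric, the stopped value of $R_t$ has mean $\frac12(1-\alpha^\omega)\mathbb E|R_\omega|$.

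The variable $R_\omega$ is a sum of $\omega r$ independent signs with coefficients at least $\sigma/(4r)$. Khintchine's inequality gives $\mathbb E|R_\omega|\ge c\sigma\sqrt{\omega/r}$. Summing over the $N-1$ workers and dividing by $M$ completes the proof. □
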